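# How Compact Is Transductive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The compactness theorem of Asilis, Devic, Dughmi, Sharan and Teng shows that a lower bound on the transductive error of a class is witnessed by one of its finite projections. We ask how many hypotheses the witness needs. For any continuous loss on a compact label space, we characterize the logarithm of this number by the dual total correlation of hard priors, up to an arbitrarily small slack in the error and factors depending on the accuracy. We then determine its worst-case order. If a class with $k$ labels has constant error on $n$ datapoints, then nearly the same error on $t\le n$ datapoints is witnessed by
$$\exp\Big(O\Big(t+\frac{t^2\log k}{n}\Big)\Big)$$
hypotheses. This exponent is optimal for all $n\ge t\ge2$ and $k\ge3$, already for a norm on the plane. For regression on $[0,1]$ it is optimal whenever $\log k=O(n)$, and again for large $k$ and $t$. With unrestricted labels there is no rate of compactness: for every function $\sigma$, there is an unlearnable class whose projections with at most $\sigma(t)$ hypotheses have vanishing error on $t$ datapoints.

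## 1 Introduction

A compactness theorem promises a finite obstruction, and the size of that obstruction is a separate matter. When compact convex sets in $\mathbb R^d$ have no common point, Helly's theorem finds $d+1$ of them which are to blame. When a graph is not 3-colorable, its smallest such subgraph may be arbitrarily large (Erdős, 1959). Inspecting small subsystems is enough in the first case and not in the second.

We ask where supervised learning falls between these examples. We work in the transductive model, whose realizable form for a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ runs as follows.

1. An adversary fixes $n$ datapoints and a hypothesis $h\in\mathcal H$.
2. The learner sees all the datapoints, and all their labels under $h$ except one, chosen uniformly at random.
3. The learner predicts the missing label and pays the resulting loss.

Asilis et al. (2024a) proved that, for a broad family of losses, $\mathcal H$ is exactly as hard to learn as its *finite projections*. These are the finite subsets of $\mathcal H|_X$ for finite $X\subseteq\mathcal X$. Their proof uses Zorn's lemma and gives no bound on the size of a hard projection. The familiar lower bounds of learning theory, by contrast, use very small projections: a shattered set of $t$ points needs only $2^t$ hypotheses. How large must a projection be in order to show that a class is hard?

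### 1.1 Contributions

Let $s_{\mathcal H}(t,\epsilon)$ be the least number of hypotheses in a finite projection whose optimal error on $t$ datapoints is at least $\epsilon$. In Theorem 3.2 we characterize this quantity for every class. Up to a small change in $\epsilon$, its logarithm has the order of $t$ plus the least *dual total correlation* of a prior with Bayes risk at least $\epsilon$.

Our main result gives the worst case in terms of the number $k$ of labels. Suppose $\mathcal H$ has error greater than $\epsilon$ on $n$ datapoints. Counting shows only that a witness on $t$ datapoints has at most $k^t$ hypotheses. Theorem 3.3 shows that, for every fixed $\delta>0$,
$$\log s_{\mathcal H}(t,\epsilon-\delta)=O\Big(t+\frac{t^2\log k}{n}\Big).$$
Theorem 3.4 gives a matching lower bound for all $n\ge t\ge 2$ and $k\ge3$, for a fixed norm on $\mathbb R^2$. Thus projections of size $2^{O(t)}$, comparable to shattered sets, certify hardness up to $t=\Theta(n/\log k)$ and in general no further. Past that point the exponent grows quadratically, and it meets the counting bound at $t=\Theta(n)$.

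For the absolute loss on $[0,1]$, Theorem 3.5 proves the same lower bound in a stronger form: the class has error nearly $1/2$, while its small projections have error below any prescribed constant. This holds when $\log k=O(n)$, and also when $t$ exceeds a large multiple of $1+n^2/\log k$. We leave the remaining range for real labels open. Corollary 3.6 deduces that no bound on the size of projections suffices to detect learnability. Section 3.3 observes that agnostic learning behaves differently, and Section 3.4 transfers the trade-off to i.i.d. samples.

Both upper bounds rest on a sparsification theorem for priors (Theorem 3.1). We hide each true label in a short list of decoys and show that revealing the lists barely helps the learner. The lower bounds store correlated data in the low-order digits of the labels, so that a hard prior must spend entropy on many *pairs* of datapoints.

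### 1.2 Related Work

In binary classification, shattered sets certify the transductive error rate up to constants (Haussler et al., 1994). For the 0-1 loss with $k$ labels, the cubes of Natarajan (1989) lose at most a factor $O(\log k)$ in dimension (Ben-David et al., 1995). With infinitely many labels, cubes do not detect learnability (Brukhim et al., 2022), an example which is the qualitative precursor of our Corollary 3.6. The pseudo-cubes of Daniely and Shalev-Shwartz (2014) certify sample complexity up to constants (Pabbaraju, 2026), but their definition does not limit their size. Constantinescu et al. (2019) give size lower bounds for related simplicial complexes without induced squares.

For regression, Simon (1997) introduced scale-sensitive cubes. Attias et al. (2023) characterized realizable learnability by the $\gamma$-OIG dimension, which ranges over finite projections of any size. That work and Asilis et al. (2024a) are the closest to ours. We know of no earlier characterization of the size of hard projections, or of its trade-off with sample size.

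Several of our tools are borrowed. Dual total correlation is due to Han (1978). Conditioning on a few coordinates to reduce correlation goes back to Montanari (2008) and Raghavendra and Tan (2012). Austin (2020) used it to write measures of small dual total correlation as mixtures of near-products in transportation distance. That distance does not control leave-one-out risk, since one coordinate can reveal all the others. Our analysis of decoys truncates a likelihood ratio, as Chatterjee and Diaconis (2018) do for importance sampling. The lower bounds use the non-signaling boxes of Popescu and Rohrlich (1994), their finite-field form (Buhrman and Massar, 2005), and random lifts of graphs (Amit and Linial, 2002). Hiding information in the low-order digits of labels appears in Bartlett et al. (1996).

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. For a tuple $Y=(Y_1,\dots,Y_t)$, we write $Y_K$ for its restriction to $K\subseteq[t]$ and $Y_{-i}$ for $Y_{[t]\setminus\{i\}}$. Entropy is denoted $\operatorname{Ent}$, and mutual information $I$. The **dual total correlation** of a finitely valued random tuple is
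$$\operatorname{DTC}(Y)=\operatorname{Ent}(Y)-\sum_i\operatorname{Ent}(Y_i\mid Y_{-i}).$$

For $0\le m<t$, let $h_m$ be the average of $\operatorname{Ent}(Y_i\mid Y_K)$ over $|K|=m$ and $i\notin K$. Then $h_m-h_{m+1}\ge0$ is the average of $I(Y_i;Y_j\mid Y_K)$ over $|K|=m$ and distinct $i,j\notin K$. The chain rule, applied in a fixed order and in a random order, gives
$$\operatorname{DTC}(Y)=\sum_{i<j}I\big(Y_i;Y_j\mid Y_{[j-1]\setminus\{i\}}\big),\tag{1}$$
$$\operatorname{DTC}(Y)=\sum_{m=0}^{t-1}(h_m-h_{t-1})=\sum_{m=0}^{t-2}(m+1)(h_m-h_{m+1}).\tag{2}$$
We also use the fact that every distribution $p$ satisfies
$$\operatorname{Ent}(p)\ge-\log\max_y p(y)\ge1-\max_y p(y).\tag{3}$$

### 2.2 Transductive Learning

Throughout, $\mathcal X$ is arbitrary, $\mathcal Y$ is a compact metric space, and the loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is continuous with $\ell(y,y)=0$. A class **has $k$ labels** if its hypotheses take at most $k$ values at each point.

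Learners may predict any element of $\mathcal Y$ and may be randomized. For a norm or the squared loss on a convex subset of $\mathbb R^d$, replacing a random prediction by its mean never hurts. For such losses, which include those in our lower bounds, the error rates below therefore equal the deterministic rates of Asilis et al. (2024a).

**Definition 2.1.** The **transductive error rate** $\xi_{\mathcal H}(t)$ is the infimum over learners of the worst-case expected loss in the above game, played on sequences $S\in\mathcal X^t$. The **witness size** is
$$s_{\mathcal H}(t,\epsilon)=\min\{|\mathcal F|:\mathcal F\text{ is a finite projection of }\mathcal H\text{ and }\xi_{\mathcal F}(t)\ge\epsilon\},$$
with $\min\emptyset=\infty$.

For a random label $Y$ and an observation $V$, write $R(Y\mid V)=\mathbb E\min_{a\in\mathcal Y}\mathbb E[\ell(a,Y)\mid V]$.

**Definition 2.2.** A **prior on $t$ datapoints** is a finitely supported distribution $\mu$ on $\mathcal H|_S\subseteq\mathcal Y^t$, for some $S\in\mathcal X^t$. Its **Bayes risk** is
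$$B(\mu)=\frac1t\sum_i R(Y_i\mid Y_{-i}),\qquad Y\sim\mu.$$
We let $D_{\mathcal H}(t,\epsilon)$ be the infimum of $\operatorname{DTC}(\mu)$ over such priors with $B(\mu)\ge\epsilon$.

The next lemma combines the compactness theorem of Asilis et al. (2024a) with minimax duality.

**Lemma 2.3.** *The rate $\xi_{\mathcal H}(t)$ is the supremum of $B(\mu)$ over priors on $t$ datapoints. For a finite projection, the supremum is attained.*

*Proof.* A learner may treat each $S$ separately, so fix $S$. A learner on $S$ assigns a probability measure on $\mathcal Y$ to each possible observation. These assignments form a compact convex set in the product of the weak topologies, and the error on each element of $\mathcal H|_S$ is a continuous affine function on this set. For finite $\mathcal F\subseteq\mathcal H|_S$, the minimax theorem identifies the optimal error with the maximum of $B(\mu)$ over $\mu$ supported on $\mathcal F$. By the finite intersection property, a bound achievable on every such $\mathcal F$ is achievable on $\mathcal H|_S$. Finally, a finite projection admits only finitely many $S$. ∎

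For $\delta\in(0,1)$, let $N(\delta)$ be the least size of a **net** $\mathcal N\subseteq\mathcal Y$ such that every $a\in\mathcal Y$ has some $a'\in\mathcal N$ with $\sup_y|\ell(a,y)-\ell(a',y)|\le\delta/3$. This number is finite by uniform continuity. The loss enters our realizable upper bounds only through
$$\kappa(\delta)=\log\frac{1000\log(2N(\delta))}{\delta^2}.$$
For a norm on $\mathbb R^d$, for instance, $\kappa(\delta)=O(\log(2d/\delta))$.

## 3 Quantitative Compactness of Learning

In Section 3.1 we construct small witnesses, and in Section 3.2 we give classes for which their size cannot be improved. Sections 3.3 and 3.4 treat agnostic learning and i.i.d. samples.

### 3.1 Realizable Learning With Small Witnesses

We begin with a statement about random variables. If each label shares little information with the others, then a few candidates per coordinate preserve the Bayes risk.

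**Theorem 3.1.** *Let $W$ and $Y\in\mathcal Y^t$ be finitely valued random variables, and put*
$$J=\frac1t\sum_iI(Y_i;Y_{-i}\mid W),\qquad \rho=\frac1t\sum_iR(Y_i\mid Y_{-i},W).$$
*For every $\delta\in(0,1)$, there are a value $w$ and a distribution $\nu$, supported within the support of $Y$ given $W=w$, such that:*

1. *$B(\nu)\ge\rho-\delta$;*
2. *each coordinate takes at most $\exp(6J/\delta+\kappa(\delta))$ values under $\nu$.*

*Proof.* Write $N=N(\delta)$, and set
$$\Lambda=e^{2+3J/\delta},\qquad r=\big\lceil9\Lambda^2\log(2N)/\delta^2\big\rceil.$$
Since $18e^4<1000$, we have $r\le\exp(6J/\delta+\kappa(\delta))$.

Given $(W,Y)$, form a list $Z_i\in\mathcal Y^r$ independently for each $i$, as follows. Put $Y_i$ in a uniformly random position, and fill the other positions with independent draws from the law of $Y_i$ given $W$. Every conditional law of $Y$ given $(W,Z)$ has the required support and satisfies (2.). The mean of $B$ over these conditional laws is $\frac1t\sum_iR(Y_i\mid Y_{-i},W,Z)$. It suffices to show that this is at least $\rho-\delta$.

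Fix $i$ and condition on the values of $W$ and $Y_{-i}$. The other lists are now independent of $(Y_i,Z_i)$ and may be ignored. Let $p$ be the law of $Y_i$ given $(W,Y_{-i})$, let $q$ be its law given $W$, and let $\phi=p/q$ on the support of $q$. The probability that $Z_i=z$ with the true label in position $u$ is $\frac1r\phi(z_u)\prod_vq(z_v)$. Hence the Bayes risk after seeing the list is
$$\mathbb E_{z\sim q^r}\ \min_{a\in\mathcal Y}\ \frac1r\sum_{u=1}^r\phi(z_u)\,\ell(a,z_u).\tag{4}$$

Restricting $a$ to the net raises (4) by at most $\delta/3$, because $\mathbb E_q\phi=1$. Discarding the terms with $\phi(z_u)>\Lambda$ can only lower it. For each $a$ in the net, we are left with an average of $r$ independent variables in $[0,\Lambda]$, whose mean is at least $\mathbb E_{y\sim p}\ell(a,y)-p(\phi>\Lambda)$. By Hoeffding's lemma, the expected largest downward deviation among these $N$ averages is at most $\Lambda\sqrt{\log N/(2r)}\le\delta/3$. Therefore (4) is at least
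$$\min_a\mathbb E_{y\sim p}\ell(a,y)-p(\phi>\Lambda)-2\delta/3.\tag{5}$$

The function $x\log x-x+1$ is nonnegative, so
$$\mathrm{KL}(p\,\|\,q)=\mathbb E_q[\phi\log\phi-\phi+1]\ge(\log\Lambda-1)\,p(\phi>\Lambda).$$
Now average over $i$, $W$ and $Y_{-i}$. The first term of (5) averages to $\rho$, and the divergence averages to $J$. Thus $p(\phi>\Lambda)$ averages to at most $J/(1+3J/\delta)\le\delta/3$, as needed. ∎

Our first application characterizes witness size for each class. It makes no assumption on the number of labels.

**Theorem 3.2.** *For every class $\mathcal H$, every $t\ge1$, and $0<2\delta<\epsilon\le1$,*
$$\log s_{\mathcal H}(t,\epsilon)\ \ge\ D_{\mathcal H}(t,\epsilon)+\epsilon t
\qquad\text{and}\qquad
\log s_{\mathcal H}(t,\epsilon-2\delta)\ \le\ \frac6{\delta^2}D_{\mathcal H}(t,\epsilon)+\kappa(\delta)\,t.$$

*Proof.* By Lemma 2.3, a finite projection $\mathcal F$ with $\xi_{\mathcal F}(t)\ge\epsilon$ carries a prior of risk at least $\epsilon$. Let $Y$ have this law. Predicting the most likely label and applying (3) gives $R(Y_i\mid Y_{-i})\le\operatorname{Ent}(Y_i\mid Y_{-i})$. Hence
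$$\log|\mathcal F|\ge\operatorname{Ent}(Y)\ge\operatorname{DTC}(Y)+\epsilon t.$$

For the second inequality, let $Y$ be drawn from any prior $\mu$ with $B(\mu)\ge\epsilon$. Let $K\subseteq[t]$ be an independent uniformly random set of size $m=\lfloor\delta t\rfloor$, and put $W=(K,Y_K)$. In the notation of Theorem 3.1, we have $\rho=(1-m/t)B(\mu)\ge\epsilon-\delta$. By (2),
$$J\le h_m-h_{t-1}\le\frac{\operatorname{DTC}(Y)}{m+1}\le\frac{\operatorname{DTC}(Y)}{\delta t}.$$
The support of the resulting $\nu$ is a finite projection with error at least $\epsilon-2\delta$. Its size is at most $\exp(6\operatorname{DTC}(Y)/\delta^2+\kappa(\delta)t)$. Take the infimum over $\mu$. ∎

When the class remains hard on more than $t$ datapoints, the spare datapoints can be spent on reducing correlation.

**Theorem 3.3.** *Let $\mathcal H$ have $k$ labels, and let $0<\delta<\epsilon<\xi_{\mathcal H}(n)$. Then for all $1\le t\le n$,*
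$$\log s_{\mathcal H}(t,\epsilon-\delta)\ \le\ \kappa(\delta)\,t+\frac{12}{\delta}\cdot\frac{t^2\log k}{n}.$$

*Proof.* By Lemma 2.3, there is a prior on $n$ datapoints with risk at least $\epsilon$. Let $Y$ have this law. The differences $h_m-h_{m+t-1}$, for $m=0,t,\dots,(\lfloor n/t\rfloor-1)t$, sum to at most $h_0\le\log k$. Since $\lfloor n/t\rfloor\ge n/(2t)$, some such $m$ satisfies
$$h_m-h_{m+t-1}\le\frac{2t\log k}{n}.$$

Let $\pi$ be an independent uniformly random permutation of $[n]$. Apply Theorem 3.1 to the tuple $(Y_{\pi(m+1)},\dots,Y_{\pi(m+t)})$ with $W=(\pi,Y_{\pi(1)},\dots,Y_{\pi(m)})$. Here $J=h_m-h_{m+t-1}$. Also $\rho\ge\epsilon$, since a uniformly random label is being predicted from a subset of the others. The value $w$ fixes $\pi$, so $\nu$ is a prior on $t$ fixed datapoints. Its support is the required projection. ∎

### 3.2 Realizable Learning With Large Witnesses

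We now show that the quadratic term in Theorem 3.3 is necessary. Let $\Delta_q$ be the probability simplex with $q$ vertices, with the loss $\ell(a,y)=\frac12\|a-y\|_1$. Then $\Delta_2$ is $[0,1]$ with the absolute loss, and $\Delta_3$ is a triangle in a normed plane.

**Theorem 3.4.** *For all $n\ge2$ and $k\ge3$, there is a class $\mathcal H\subseteq\Delta_3^{[n]}$ with $k$ labels such that $\xi_{\mathcal H}(n)>0.66$ and*
$$\log s_{\mathcal H}(t,0.63)=\Theta\Big(t+\frac{t^2\log k}{n}\Big)\qquad\text{for all }2\le t\le n.$$
*The implied constants are absolute.*

**Theorem 3.5.** *For each $\epsilon\in(0,0.4]$ there is a constant $C$ with the following property. For all $n\ge1$ and $k\ge2$, there are classes $\mathcal H,\mathcal H'\subseteq[0,1]^{[n]}$ with $k$ labels, each having error at least $0.49$ on $n$ datapoints, such that:*

1. *for all $t\le n$,*
$$\log s_{\mathcal H}(t,\epsilon)\ge\frac{\epsilon t}4+\frac{(\epsilon t)^2}{1024}\min\Big\{1,\frac{\log k}n\Big\};$$
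2. *whenever $C(1+n^2/\log k)\le t\le n$,*
$$\log s_{\mathcal H'}(t,\epsilon)\ge\frac{t^2\log k}{Cn}.$$

In particular, for real labels and large $n$, the worst-case witness size at $t=n$ is $k^{\Theta(n)}$ for every $k$.

The proofs appear in Appendix A. To see the main idea, take $k=2^n$. The label at point $i$ has a leading bit $x_i$, which essentially determines the loss, and low-order bits $z_{ij}$ for $j\ne i$. The class consists of all labelings satisfying
$$z_{ij}+z_{ji}=x_ix_j\pmod2\qquad\text{for all }i\neq j.$$
The other labels say nothing about $x_i$, because a change in $x_i$ can be absorbed by the low-order bits at $i$. So the class is hard. On the other hand, two independent labels cannot satisfy their equation unless one of their leading bits is constant. Each pair of uncertain labels therefore contributes mutual information to (1), and a hard prior on $t$ points has entropy $\Omega(t^2)$.

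For smaller $k$, we impose the equations only within blocks of about $\log k$ points. For larger $k$, we require each pair of labels to encode an edge of a locally sparse graph. A prior of low entropy is concentrated on few edges, and Hall's theorem then lets a learner guess one endpoint from the other.

**Corollary 3.6.** *For every $\sigma:\mathbb N\to\mathbb N$, there is a class $\mathcal H\subseteq[0,1]^{\mathbb N}$ with $\xi_{\mathcal H}(t)=1/2$ for all $t$, while*
$$\lim_{t\to\infty}\ \sup\{\xi_{\mathcal F}(t):\mathcal F\text{ is a finite projection of }\mathcal H,\ |\mathcal F|\le\sigma(t)\}=0.$$

### 3.3 Agnostic Learning

In the agnostic case the adversary labels $S$ arbitrarily. The learner is charged its expected loss minus the least average loss on $S$ of a hypothesis in the class. Write $\xi^{\mathrm{ag}}$ for the resulting error rate. A standard covering argument shows that here the number of labels plays no role, so the phenomena above are specific to realizable learning.

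**Proposition 3.7.** *If $0<\delta<\epsilon<\xi^{\mathrm{ag}}_{\mathcal H}(t)$, then some finite projection $\mathcal F$ with $|\mathcal F|\le N(\delta)^t$ has $\xi^{\mathrm{ag}}_{\mathcal F}(t)\ge\epsilon-\delta$.*

*Proof.* Choose $S$ on which the optimal agnostic error exceeds $\epsilon$. Round each element of $\mathcal H|_S$ coordinatewise to the net, and keep one element for each pattern that occurs. For every labeling of $S$, this raises the best average loss in the class by at most $2\delta/3$. ∎

### 3.4 PAC Learning

Assume $\mathcal X$ is finite, so that no questions of measurability arise. Let $\xi^{\mathrm{iid}}_{\mathcal H}(m)$ be the minimax expected error when learning from $m$ i.i.d. realizable examples. We recall the standard comparison (Haussler et al., 1994; Asilis et al., 2024b)
$$\xi_{\mathcal H}(t)/e\ \le\ \xi^{\mathrm{iid}}_{\mathcal H}(t-1)\ \le\ \xi_{\mathcal H}(t).\tag{6}$$
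For the right inequality, insert the test point into the sample at a random position and run a transductive learner. For the left, draw the target from a prior $\mu$ on $S$ and the datapoints uniformly from the entries of $S$. The test entry is absent from the sample with probability $(1-1/t)^{t-1}\ge1/e$, so the expected error is at least $B(\mu)/e$.

Combining (6) with Theorems 3.3 and 3.5 gives the following.

**Corollary 3.8.** *Let $\mathcal H$ have $k$ labels, let $0<\delta<\epsilon<\xi^{\mathrm{iid}}_{\mathcal H}(n-1)$, and let $t\le n$. Then some finite projection $\mathcal F$ obeying the size bound of Theorem 3.3 has $\xi^{\mathrm{iid}}_{\mathcal F}(t-1)\ge(\epsilon-\delta)/e$.*

*Conversely, the classes of Theorem 3.5 have expected error above $0.18$ from $n-1$ examples. Their projections below the sizes stated there have expected error less than $\epsilon$ from $t-1$ examples.*

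## 4 Conclusion

The size of the witnesses in the compactness theorem is governed by dual total correlation, and at constant accuracy its worst-case logarithm is $\Theta(t+t^2\log k/n)$. We have not optimized the dependence on the accuracy. Our lower bounds use labels that are close but distinct, so we make no claim of tightness for the 0-1 loss.

For real labels, the cases left open are $n\ll\log k\lesssim n^2/t$, and bounded $t$ with $\log k\gg n$. It would be interesting to know whether the line admits smaller witnesses than the plane in the first of these ranges.

## A Omitted proofs

### A.1 From codes to classes

Fix $q\in\{2,3\}$. A **code** is a nonempty finite set $\mathcal C$ of $n$-tuples of symbols, where each symbol has a **value** in $\mathbb F_q$. We write $x_i$ for the value of the symbol $Y_i$. A code is **balanced** if erasing any one symbol of a codeword leaves exactly $q$ completions, one of each value.

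Given $\eta>0$, map the symbols injectively into $\Delta_q$, sending each symbol of value $x$ to within distance $\eta$ of vertex $x$. This turns the code into a class $\mathcal H\subseteq\Delta_q^{[n]}$. The distance from $a\in\Delta_q$ to vertex $x$ is $1-a_x$. Hence $R(Y_i\mid V)$ is within $\eta$ of the least probability of error in guessing $x_i$ from $V$. For a balanced code, the uniform prior gives
$$\xi_{\mathcal H}(t)\ge1-1/q-\eta\qquad\text{for all }t\le n.\tag{7}$$

Let $T\subseteq[n]$, and let $Y$ be a random element of $\mathcal C|_T$ with any distribution. Fix an optimal guess of $x_i$ from $Y_{T\setminus\{i\}}$, and let $E_i$ be the event that it is wrong. Define
$$\tau=\sum_{i\in T}\Pr(E_i),\qquad e_i(K)=1-\max_a\Pr(x_i=a\mid Y_K)\quad\text{for }K\subseteq T\setminus\{i\}.$$
Convexity of the maximum gives the first inequality below. The second follows from (3) and $\operatorname{DTC}(Y)\ge0$.
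$$e_i(K)\ge\Pr(E_i\mid Y_K),\qquad\operatorname{Ent}(Y)\ge\tau.\tag{8}$$

**Lemma A.1.** *If $\epsilon>0$ and $s_{\mathcal H}(t,\epsilon)<\infty$, then there are $T$ and $Y$ as above with*
$$|T|\le t,\qquad\tau\ge(\epsilon-\eta)t,\qquad\operatorname{Ent}(Y)\le\log s_{\mathcal H}(t,\epsilon).$$

*Proof.* By Lemma 2.3, a smallest witness carries a prior of risk at least $\epsilon$ on some $S\in[n]^t$. Let $T$ be the set of points appearing in $S$. Positions holding a repeated point have risk zero, so $\sum_{i\in T}R(Y_i\mid Y_{T\setminus\{i\}})\ge\epsilon t$. Each term is at most $\Pr(E_i)+\eta$. ∎

It remains to construct balanced codes in which large $\tau$ forces large entropy.

### A.2 Box codes

For $1\le b\le n$, partition $[n]$ into $c=\lceil n/b\rceil\le2n/b$ blocks of size at most $b$. In the **box code**, the symbol at $i$ consists of its value $x_i\in\mathbb F_q$ and an element $z_{ij}\in\mathbb F_q$ for each other $j$ in its block. The codewords are the solutions of
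$$z_{ij}+z_{ji}=x_ix_j\qquad\text{for all distinct }i,j\text{ in a common block}.$$
There are at most $q^b$ symbols at each point. The code is balanced, since the other symbols and any choice of $x_i$ determine all the $z_{ij}$.

**Lemma A.2.** *Let $x,z,x',z'$ be random elements of $\mathbb F_q$ with $z+z'=xx'$. Then*
$$I\big((x,z);(x',z')\big)\ge\tfrac14\Big(1-\max_a\Pr(x=a)\Big)\Big(1-\max_a\Pr(x'=a)\Big).$$

*Proof.* Let $\beta$ be the probability that the equation fails when the two pairs are drawn independently from their marginals. It never fails under the joint law, so by data processing the mutual information is at least $-\log(1-\beta)\ge\beta$.

Now draw two copies of each pair, all four independently. If all four resulting equations hold, their alternating sum gives $(x_1-x_2)(x_1'-x_2')=0$. Thus
$$4\beta\ge\Pr(x_1\ne x_2)\Pr(x_1'\ne x_2').$$
Finally, $\Pr(x_1=x_2)\le\max_a\Pr(x=a)$, and likewise for $x'$. ∎

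**Lemma A.3.** *For the box code, every $T$ and $Y$ satisfy $\operatorname{Ent}(Y)\ge\tau/2+\tau^2/(64c)$.*

*Proof.* If $\tau<4c$, this follows from (8). Suppose $\tau\ge4c$, and write $t'=|T|$, so that $t'\ge4$.

Fix $m\le t'/2$. Let $K$ be a uniformly random $m$-subset of $T$, and put $L=\sum_{i\in T\setminus K}e_i(K)$. By (8),
$$\mathbb EL\ge(1-m/t')\tau\ge2c.$$
By Cauchy–Schwarz, the sum of $e_i(K)e_j(K)$ over ordered pairs of distinct $i,j\in T\setminus K$ in a common block is at least $L^2/c-L$. Apply Lemma A.2 to each such pair, conditionally on $Y_K$. With Jensen's inequality this gives
$$(t'-m)^2(h_m-h_{m+1})\ge\frac14\,\mathbb E\Big[\frac{L^2}c-L\Big]\ge\frac{(\mathbb EL)^2}{8c}.$$
Hence $h_m-h_{m+1}\ge\tau^2/(8ct'^2)$ for all $m\le t'/2$. The weights $m+1$ over this range sum to at least $t'^2/8$, so (2) yields $\operatorname{DTC}(Y)\ge\tau^2/(64c)$. By (3), $\operatorname{Ent}(Y)\ge\operatorname{DTC}(Y)+\tau$. ∎

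### A.3 Lifted codes

Given permutations $\pi_{uu'}$ of $[M]$ for $u,u'\in[Q]$, let $\Gamma$ be the bipartite graph on two copies of $[Q]\times[M]$ which joins each left vertex $(u,v)$ to the right vertices $(u',\pi_{uu'}(v))$. This graph is $Q$-regular.

**Lemma A.4.** *There is an absolute constant $M_0$ with the following property. If $M\ge M_0$ and $Q\le M^{1/20}$, the permutations can be chosen so that every set $\mathcal E$ of at most $M^{1/20}$ edges touches at least $\frac45|\mathcal E|$ vertices.*

*Proof.* Choose the permutations independently and uniformly. A violation yields $m\le M^{1/20}$ vertices spanning at least $m'=\lceil5m/4\rceil$ edges. Any $m'\le M/2$ given pairs are all edges with probability at most $(2/M)^{m'}$. For a given $m$, a violation therefore has probability at most
$$(2QM)^m\,(2m^2/M)^{m'}\le\big(2M^{21/20}\big)^m\big(2M^{-9/10}\big)^{5m/4}=\big(2^{9/4}M^{-3/40}\big)^m.$$
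For large $M$, the sum over $m\ge1$ is less than 1. ∎

Fix such permutations, and let $\mathcal U$ be a code with at most $Q$ symbols at each point, numbered by elements of $[Q]$. The **lift** of $\mathcal U$ has symbols $Y_i=(u_i,(v_{ij})_{j\ne i})$ with $v_{ij}\in[M]$, and $Y_i$ inherits the value of $u_i$. Its codewords are defined by
$$u\in\mathcal U,\qquad v_{ji}=\pi_{u_iu_j}(v_{ij})\quad\text{for all }i<j.$$
The lift has at most $M^n$ symbols at each point. If $\mathcal U$ is balanced then so is its lift, since the other symbols and any admissible $u_i$ determine all the $v_{ij}$.

**Lemma A.5.** *Let $Y$ be a random element of the lift restricted to $T$, and let $T'\subseteq T$. For $i\in T'$, let $G_i$ be an event and $\theta_i$ a number such that every randomized guess $\hat u_i$ based on $Y_{T'\setminus\{i\}}$ satisfies $\Pr(G_i\text{ and }\hat u_i=u_i)\le\theta_i$. Then*
$$\operatorname{Ent}(Y)\ge\sum_{\substack{i<j\\ i,j\in T'}}\left[\frac{\log M}{20}\Big(\Pr(G_i\cap G_j)-\frac54(\theta_i+\theta_j)\Big)-2\log Q\right].$$

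*Proof.* We have $\operatorname{Ent}(Y)\ge\operatorname{DTC}(Y_{T'})$. By (1), it suffices to show that the summand is at most $I(Y_i;Y_j\mid Y_K)$ for every $K\subseteq T'\setminus\{i,j\}$.

The vertices $A=(u_i,v_{ij})$ and $A'=(u_j,v_{ji})$ form an edge of $\Gamma$. Since $\Gamma$ is $Q$-regular,
$$I(Y_i;Y_j\mid Y_K)\ge I(A;A'\mid Y_K)\ge\operatorname{Ent}(A,A'\mid Y_K)-2\log Q.$$
Given $Y_K$, let $\mathcal E$ be the set of edges whose conditional probability is at least $M^{-1/20}$. Then $|\mathcal E|\le M^{1/20}$, and
$$\operatorname{Ent}(A,A'\mid Y_K)\ge\frac{\log M}{20}\Pr\big((A,A')\notin\mathcal E\big).$$

Make four copies of each edge in $\mathcal E$ and five copies of each vertex. By Lemma A.4 and Hall's theorem, the edge copies can be matched to distinct copies of their endpoints. Fix such a matching for each value of $Y_K$.

To guess $u_i$ from $(Y_K,Y_j)$, pick one of the five copies of $A'$ uniformly at random. If it is matched to an edge, read the guess off that edge's other endpoint. Guess $u_j$ from $(Y_K,Y_i)$ in the same way. Whenever $(A,A')\in\mathcal E$, the success probabilities of the two guesses sum to at least $4/5$. Therefore
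$$\tfrac45\Pr\big(G_i\cap G_j\cap\{(A,A')\in\mathcal E\}\big)\le\theta_i+\theta_j.$$
It follows that $\Pr((A,A')\notin\mathcal E)\ge\Pr(G_i\cap G_j)-\frac54(\theta_i+\theta_j)$. ∎

### A.4 Proof of Theorem 3.4

Take $q=3$ and $\eta=0.005$. By (7), every balanced code gives $\xi_{\mathcal H}(n)>0.66$, so the upper bound follows from Theorem 3.3. For the lower bound, Lemma A.1 lets us assume $|T|\le t$ and $\tau\ge5t/8$, and it suffices to bound $\operatorname{Ent}(Y)$ from below. Let $C_0$ be a large absolute constant.

If $\log k\le C_0n$, use the box code with $b=\min\{n,\lfloor\log_3k\rfloor\}$. Then $b=\Omega(\log k)$, and Lemma A.3 gives $\operatorname{Ent}(Y)=\Omega(t+t^2\log k/n)$.

If $\log k>C_0n$, use the lift of $\mathcal U=\mathbb F_3^n$ with $Q=3$ and $M=\lfloor k^{1/n}\rfloor$. Apply Lemma A.5 with $T'=T$, with each $G_i$ the sure event, and with $\theta_i=1-\Pr(E_i)$. The $\theta_i$ average to at most $3/8$, and $1-\frac54\cdot\frac34=\frac1{16}$. Thus
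$$\operatorname{Ent}(Y)\ge\binom{|T|}2\Big(\frac{\log M}{320}-2\log3\Big).$$
Since $|T|\ge\tau\ge5t/8>1$, we have $\binom{|T|}2=\Omega(t^2)$. For large $C_0$ the bound is therefore $\Omega(t^2\log k/n)$, which in this case dominates $t$. ∎

### A.5 Proof of Theorem 3.5

When $q=2$, a value can always be guessed with probability $1/2$, so Lemma A.5 is of no use for the lift of $\mathbb F_2^n$. We lift the box code instead. Its equations turn uncertainty about the bits $x_i$ into much greater uncertainty about the symbols $u_i$.

**Lemma A.6.** *For every $\alpha\in(0,1)$, there are $C_\alpha$ and $\lambda_\alpha\in(0,\frac1{10})$ with the following property. Consider the lift of a binary box code with $c$ blocks of size at most $b$, where $M\ge M_0$ and $Q=2^b\le M^{1/20}$. If $|T|\le t$, $\tau\ge\alpha t$ and $t\ge C_\alpha c$, then*
$$\operatorname{Ent}(Y)\ge t^2(\lambda_\alpha\log M-b).$$

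*Proof.* Set
$$\gamma=\frac{\alpha^4}{2048},\quad\theta=\frac{\gamma^2}{10},\quad p=\Big\lceil\frac{\log(2/\theta)}\gamma\Big\rceil,\quad C_\alpha=\frac{2p}\alpha,\quad\lambda_\alpha=\frac{\gamma^2}{160}.$$
Note that $p\ge4/\alpha$ and $\gamma t\ge2$.

*Step 1: many pairs are uncertain together.* Split the part of $T$ in each block into groups of exactly $p$ points, discarding at most $cp\le\alpha t/2$ points in total. Let $T_0$ be the set of remaining points, so that $\tau_0:=\sum_{i\in T_0}\Pr(E_i)\ge\alpha t/2$. Write $i\sim j$ when $i$ and $j$ are distinct members of one group. Sums over $i\sim j$ run over ordered pairs.

There are at most $t/p$ groups, so Cauchy–Schwarz and Jensen give
$$\sum_{i\sim j}\Pr(E_i\cap E_j)\ge\frac{p\tau_0^2}t-\tau_0\ge\frac{p\tau_0^2}{2t}\ge\frac{\alpha^2pt}8.$$
This sum has at most $pt$ terms, so
$$\sum_{i\sim j}\Pr(E_i\cap E_j)^2\ge\frac{\alpha^4pt}{64}.\tag{9}$$
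Choose $T'\subseteq T_0$ so that the pairs with $i\in T'$ and $j\notin T'$ carry at least a quarter of the sum in (9). A uniformly random subset does so on average.

*Step 2: many symbols have high conditional entropy.* Let $V_i=(x_i,(z_{ij})_{j\sim i})\in\mathbb F_2^p$, which is a function of $u_i$. For $i\sim j$ and any $K\subseteq T\setminus\{i,j\}$, Lemma A.2 and (8) give
$$I(V_i;Y_j\mid Y_K)\ge\tfrac14\mathbb E[e_i(K)e_j(K)]\ge\tfrac14\mathbb E\big[\Pr(E_i\cap E_j\mid Y_K)^2\big]\ge\tfrac14\Pr(E_i\cap E_j)^2.$$
For $i\in T'$, start from $Y_{T'\setminus\{i\}}$ and reveal the $Y_j$ with $j\sim i$ and $j\notin T'$ one at a time. By the chain rule, the total information gained about $V_i$ is at most $\operatorname{Ent}(V_i\mid Y_{T'\setminus\{i\}})$. Summing over $i$ gives
$$\sum_{i\in T'}\operatorname{Ent}(V_i\mid Y_{T'\setminus\{i\}})\ge\frac{\alpha^4pt}{1024}=2\gamma pt.\tag{10}$$

*Step 3: many symbols are hard to guess.* Let $G_i$ be the event that the realized $V_i$ has conditional probability at most $\theta$ given $Y_{T'\setminus\{i\}}$. A guess of $u_i$ yields a guess of $V_i$, so the hypothesis of Lemma A.5 holds with $\theta_i=\theta$.

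Given $Y_{T'\setminus\{i\}}$, there are at most $1/\theta$ possibilities for $V_i$ outside $G_i$, and at most $2^p$ on $G_i$. Hence
$$\operatorname{Ent}(V_i\mid Y_{T'\setminus\{i\}})\le\log(2/\theta)+p\Pr(G_i)\le\gamma p+p\Pr(G_i).$$
With (10), this gives $\sum_{i\in T'}\Pr(G_i)\ge\gamma t$. By Jensen's inequality,
$$\sum_{\substack{i<j\\ i,j\in T'}}\Pr(G_i\cap G_j)\ge\frac{\gamma t(\gamma t-1)}2\ge\frac{\gamma^2t^2}4.$$
There are at most $t^2/2$ such pairs, so Lemma A.5 yields
$$\operatorname{Ent}(Y)\ge\frac{\log M}{20}\Big(\frac{\gamma^2}4-\frac{5\theta}4\Big)t^2-t^2\log Q\ge t^2(\lambda_\alpha\log M-b).\qquad∎$$

We can now prove Theorem 3.5. Take $q=2$, $\eta=\min\{\epsilon/2,0.01\}$ and $\alpha=\epsilon/2$. By (7), every balanced code has error at least $0.49$. By Lemma A.1, we may assume $|T|\le t$ and $\tau\ge\alpha t$.

For (1.), use the box code with $b=\min\{n,\lfloor\log_2k\rfloor\}\ge\frac12\min\{n,\log k\}$. Lemma A.3 and $c\le2n/b$ give the stated bound.

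For (2.), the range of $t$ is empty unless $\log k\ge Cn$, and if it is empty we take $\mathcal H'=\mathcal H$. Otherwise, use the lifted box code with
$$M=\lfloor k^{1/n}\rfloor,\qquad b=\min\big\{n,\lfloor\tfrac12\lambda_\alpha\log M\rfloor\big\}.$$
For $C$ large we have $M\ge M_0$, $\log M\ge\frac{\log k}{2n}$, $b\ge1$ and $2^b\le M^{1/20}$. Moreover,
$$c\le1+\frac{8n^2}{\lambda_\alpha\log k},$$
so $t\ge C_\alpha c$ once $C$ is large enough. Lemma A.6 then gives
$$\operatorname{Ent}(Y)\ge\tfrac12\lambda_\alpha t^2\log M\ge\frac{\lambda_\alpha t^2\log k}{4n}.\qquad∎$$

### A.6 Proof of Corollary 3.6

Partition $\mathbb N$ into sets $X_n$ with $|X_n|=n$. On $X_n$, let $\mathcal H_n$ be the class given by the lifted binary box code with $b=n$, $\eta=1/n$, and an integer $M_n\ge M_0$ satisfying
$$\log M_n\ge20n\Big(n+\max_{t\le n^2}\log\sigma(t)\Big).$$
Extend the hypotheses of $\mathcal H_n$ outside $X_n$ by a constant label $y_n$. Choose the embeddings and the $y_n$ so that different $n$ use disjoint sets of labels, and put $\mathcal H=\bigcup_n\mathcal H_n$.

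Letting $n\to\infty$ in (7) gives $\xi_{\mathcal H}(t)\ge1/2$. Always predicting $1/2$ gives the reverse inequality.

Fix $\epsilon\in(0,1)$ and put $\alpha=\epsilon/2$. Suppose that some projection with at most $\sigma(t)$ hypotheses has error at least $\epsilon$ on $t\ge2$ datapoints. By Lemma 2.3 it carries a prior of risk at least $\epsilon$. Any visible label reveals $n$, so this risk is an average of the risks of the priors obtained by conditioning on $n$. We may therefore assume that the prior comes from a single $\mathcal H_n$.

Let $T$ be the set of its datapoints which lie in $X_n$. Positions outside $X_n$ and positions holding a repeated point have risk zero. Hence $n\ge|T|\ge\epsilon t$ and $\tau\ge(\epsilon-1/n)t$. If $t$ is large in terms of $\epsilon$, then $\tau\ge\alpha t$, $C_\alpha\le t\le n^2$ and $\lambda_\alpha n\ge1$. Lemma A.6 with $c=1$ now gives
$$\log\sigma(t)\ge\operatorname{Ent}(Y)\ge t^2\big(20(n+\log\sigma(t))-n\big)>\log\sigma(t),$$
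a contradiction. ∎
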